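\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Bias and variance of defect rate estimators\\ under imperfect inspection - a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gadrich and Katriel estimated a defect rate and two detection rates from the counts made by two imperfect inspectors on $M$ items, and found the expectations and variances of their moment estimators up to an error $O(M^{-2})$. We give a short self-contained proof of these formulas, including the error bounds. The product of the two centered counts on an item is the number of joint detections plus uncorrelated noise, and all the coefficients can be read off from this fact. Deleting the noise gives the corresponding formulas for the Capture-Recapture method.
\end{abstract}

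\section{Introduction}

Suppose that two inspectors count the defects on the same $M$ items, that each of them overlooks some defects, and that nobody records which defects were seen by both. Gadrich and Katriel \cite{gk} showed that the two lists of counts suffice to estimate the defect rate $\lambda$ and the detection rates $p_1,p_2$. Their main analytic result (Theorems 1 and 2 of \cite{gk}) gives the expectations and variances of three explicit moment estimators, with errors $O(M^{-2})$. This is the result we reprove. Their maximum likelihood estimators are not considered here.

The pair of counts on an item has a Bivariate Poisson distribution, for which moment estimation was studied by Holgate \cite{holgate}. In ecology the model is known as the $N$-mixture model (Royle \cite{royle}; see Dennis et al.\ \cite{dennis} for its multivariate Poisson form).

The only earlier proof of the formulas known to us is the original one. It applies approximations for the mean and variance of a ratio to the sample means $\bar R_1,\bar R_2$ and the sample covariance $\hat S$, and therefore needs
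$$VAR(\hat S),\qquad COV(\bar R_i,\hat S),\qquad VAR(\bar R_1\bar R_2),\qquad COV(\bar R_1\bar R_2,\hat S).$$
These quantities involve sums over as many as four items. Their evaluation, which the authors call arduous, is carried out in a separate document \cite{gks}. The order of the error is quoted in \cite{gk} along with the ratio approximations. It requires an argument, since the denominator $\hat S$ can be very small, or zero.

The proof below uses none of these four quantities. We write the estimators exactly in terms of three averages of independent terms, so that only the covariances for a {\it single} item have to be found. These follow from one orthogonal decomposition (Lemma \ref{noise}). All the errors are controlled by one pointwise inequality (Lemma \ref{delta}), which applies because counts are integers.

The tools are classical. The decomposition uses the first two Charlier polynomials, whose application to the Bivariate Poisson distribution goes back to Campbell \cite{campbell}, and the covariances it yields are equivalent to the leading terms found by Holgate \cite{holgate}. Lemma \ref{delta} is a version of the delta method for moments, in which the idea of allowing a bound that grows like a power of $M$ comes from Cram\'er \cite[Section 27.7]{cramer} (see also Hurt \cite{hurt}). Both lemmas are proved here in full.

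Section \ref{model} fixes the notation, and Section \ref{moment} contains the entire proof. Section \ref{comparison}, on which the proof does not depend, obtains the Capture-Recapture formulas of \cite{gk} from the same computation, and shows that the moment estimators of $p_1,p_2$ are exactly unbiased, conditional on being defined.

\section{The Model}
\label{model}

Fix $\lambda>0$ and $p_1,p_2\in(0,1]$. An item carries a $Poisson(\lambda)$ number of defects. Inspector $i$ finds each of them with probability $p_i$, and all detections are independent. Put
$$a_i=\lambda p_i,\qquad c=\lambda p_1p_2,\qquad\text{so that}\qquad a_1a_2=\lambda c.$$
Let $X_i$ count the defects found by inspector $i$ alone, and $Y$ those found by both. By Poisson splitting, $X_1,X_2,Y$ are independent Poisson variables with means $a_1-c$, $a_2-c$, $c$. The inspectors report
$$R_1=X_1+Y,\qquad R_2=X_2+Y.$$

The sample consists of $M\geq2$ independent items. A subscript $m$ refers to item $m$, and a bar denotes the average over the $M$ items. Constants denoted by $C$, and those implied by $O(\cdot)$, may depend on the parameters but not on $M$.

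\section{Moment-type estimators}
\label{moment}

\subsection{Writing the estimators in terms of averages}

The estimators of \cite{gk} are
$$\hat p_1=\frac{\hat S}{\bar R_2},\qquad \hat p_2=\frac{\hat S}{\bar R_1},\qquad \hat\lambda=\frac{\bar R_1\bar R_2}{\hat S},$$
where
$$\hat S=\frac1{M-1}\sum_{m=1}^M(R_{m,1}-\bar R_1)(R_{m,2}-\bar R_2).$$
We give an estimator the value $0$ when its denominator vanishes. It will be seen at the end of the section that this choice does not affect the results.

Attach to each item the vector $\xi=(u_1,u_2,w)$ given by
$$u_i=\frac{R_i}{a_i}-1,\qquad w=\frac{(R_1-a_1)(R_2-a_2)}{c}-1.$$
A sample covariance is unchanged when constants are subtracted from the data, so
\begin{equation}\label{exact}
\bar R_i=a_i(1+\bar u_i),\qquad \hat S=\frac{M}{M-1}\cdot c\,(1+\bar w-\lambda\bar u_1\bar u_2).
\end{equation}
Up to a factor $\frac{M}{M-1}$ or its inverse, each estimator is thus a fixed rational function of $\bar\xi$.

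\subsection{Covariances for a single item}

\begin{lemma}\label{noise}
Define $\varepsilon$ by
$$(R_1-a_1)(R_2-a_2)=Y+\varepsilon.$$
Then $\varepsilon$ has mean $0$, is uncorrelated with $X_1,X_2,Y$, and has variance $a_1a_2+c^2$.
\end{lemma}

\begin{proof}
Let $x_1,x_2,y$ be $X_1,X_2,Y$ minus their means. Since $R_i-a_i=x_i+y$,
$$\varepsilon=x_1x_2+x_1y+x_2y+h,\qquad h=y^2-y-c.$$
The Poisson moments $E(y^2)=E(y^3)=c$ and $E(y^4)=c+3c^2$ give $E(h)=E(hy)=0$ and $E(h^2)=2c^2$. So each of the families $\{1,x_1\}$, $\{1,x_2\}$, $\{1,y,h\}$ is orthogonal. By independence, the products with one factor from each family are orthogonal too. In particular the four terms of $\varepsilon$ are orthogonal to $1,x_1,x_2,y$ and to one another, and
$$E(\varepsilon^2)=(a_1-c)(a_2-c)+(a_1-c)c+(a_2-c)c+2c^2=a_1a_2+c^2.$$
This proves all three assertions.
\end{proof}

Since $w=(Y-c+\varepsilon)/c$, the vector $\xi$ has mean $0$. Using $VAR(R_i)=a_i$ and $COV(R_1,R_2)=COV(R_i,Y)=VAR(Y)=c$, we read off
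\begin{equation}\label{cov}
E(u_i^2)=E(u_iw)=\frac1{a_i},\qquad E(u_1u_2)=\frac1\lambda,\qquad E(w^2)=\frac1c+\kappa,
\end{equation}
where the contribution of the noise $\varepsilon$ is
$$\kappa=\frac{VAR(\varepsilon)}{c^2}=1+\frac1{p_1p_2}.$$

\subsection{Passing from one item to $M$ items}

The next lemma uses only that the vectors $\xi_m$ are independent copies of $\xi$, which has mean $0$ and finite moments of all orders.

\begin{lemma}\label{delta}
Let $f$ be smooth in a neighborhood of a ball $\{z:|z|\leq\delta\}$, $\delta>0$, with $f(0)=1$. Let $\ell$ and $q$ be the linear and quadratic terms of its Taylor expansion at $0$. Suppose that the random variables $T=T_M$ satisfy
\begin{itemize}
\item[(i)] $T=f(\bar\xi)$ whenever $|\bar\xi|\leq\delta$;
\item[(ii)] $|T|\leq CM^2(1+|\bar\xi|^2)$ always.
\end{itemize}
Then
$$E(T)=1+\frac{E(q(\xi))}{M}+O(M^{-2}),\qquad VAR(T)=\frac{E(\ell(\xi)^2)}{M}+O(M^{-2}).$$
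\end{lemma}

\begin{proof}
A product of $k$ coordinates of $\bar\xi$ is $M^{-k}$ times a sum over $k$-tuples of items. A term has mean $0$ if some item occurs in it exactly once. Each of the other terms involves at most $\lfloor k/2\rfloor$ distinct items, so there are $O(M^{\lfloor k/2\rfloor})$ of them, and their means are bounded by $E(|\xi|^k)$. Hence, for a homogeneous polynomial $H$ of degree $k$,
\begin{equation}\label{count}
E(H(\bar\xi))=O(M^{-\lceil k/2\rceil}).
\end{equation}
For $k=1$ this mean is exactly $0$, and for $k=2$ it is exactly $E(H(\xi))/M$.

For $n=1,2$, let $P_n$ be the Taylor polynomial of degree three of $(f-1)^n$. Apart from cubic terms, $P_1$ is $\ell+q$ and $P_2$ is $\ell^2$. For every sample we have
\begin{equation}\label{pointwise}
|(T-1)^n-P_n(\bar\xi)|\leq C\left(|\bar\xi|^4+M^4|\bar\xi|^{12}\right).
\end{equation}
Indeed, when $|\bar\xi|\leq\delta$ this follows from (i) and Taylor's theorem. When $|\bar\xi|>\delta$, the left side is at most $CM^4(1+|\bar\xi|^4)$ by (ii), and $1+|\bar\xi|^4\leq(\delta^{-12}+\delta^{-8})|\bar\xi|^{12}$.

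By (\ref{count}) with $k=3,4,12$, the cubic terms of $P_n(\bar\xi)$ and the right side of (\ref{pointwise}) have means $O(M^{-2})$. Therefore
$$E(T-1)=\frac{E(q(\xi))}M+O(M^{-2}),\qquad E((T-1)^2)=\frac{E(\ell(\xi)^2)}M+O(M^{-2}).$$
The square of the first expression is $O(M^{-2})$, so the second gives the variance.
\end{proof}

\subsection{Asymptotic bias and variance}
\label{analysis}

We apply Lemma \ref{delta} to
$$\frac{M-1}{M}\cdot\frac{\hat p_1}{p_1}\qquad\text{and}\qquad \frac{M}{M-1}\cdot\frac{\hat\lambda}{\lambda}.$$
By (\ref{exact}), condition (i) holds for a small $\delta$, with the respective functions
$$f=\frac{1+w-\lambda u_1u_2}{1+u_2}\qquad\text{and}\qquad g=\frac{(1+u_1)(1+u_2)}{1+w-\lambda u_1u_2}.$$
Also by (\ref{exact}), the numerators $\hat S$ and $\bar R_1\bar R_2$ of the estimators are at most $C(1+|\bar\xi|^2)$ in absolute value. As for the denominators, both $M\bar R_2$ and
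$$M(M-1)\hat S=M\sum_mR_{m,1}R_{m,2}-\sum_mR_{m,1}\sum_mR_{m,2}$$
are integers, so a nonzero denominator is at least $M^{-2}$ in absolute value. This gives (ii). It remains to evaluate $E(q)$ and $E(\ell^2)$ from (\ref{cov}).

\medskip
\noindent{\it The detection rates.} We have
$$f-1=\frac{(w-u_2)-\lambda u_1u_2}{1+u_2},\qquad\text{so}\qquad \ell=w-u_2,\quad q=-\lambda u_1u_2-u_2\ell.$$
By (\ref{cov}), $E(u_2\ell)=0$, and hence
$$E(q)=-1,\qquad E(\ell^2)=E(w\ell)=\kappa+\frac1c-\frac1{a_2}=\kappa+\frac{1-p_1}{c}.$$
Multiplying back by $p_1\frac{M}{M-1}$ gives
\begin{equation}\label{resp}
E(\hat p_1)=p_1+O(M^{-2}),\qquad VAR(\hat p_1)=\frac{p_1^2}{M}\left(\kappa+\frac{1-p_1}{c}\right)+O(M^{-2}).
\end{equation}
The formulas for $\hat p_2$ follow by exchanging the inspectors.

\medskip
\noindent{\it The defect rate.} We have
$$g-1=\frac{(u_1+u_2-w)+(1+\lambda)u_1u_2}{1+w-\lambda u_1u_2},$$
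so $\ell=u_1+u_2-w$ and $q=(1+\lambda)u_1u_2-w\ell$. Put $\beta=(\frac1{p_1}-1)(\frac1{p_2}-1)$. By (\ref{cov}),
\begin{equation}\label{wl}
E(u_i\ell)=\frac1\lambda,\qquad -E(w\ell)=\kappa+\frac1c-\frac1{a_1}-\frac1{a_2}=\kappa+\frac{\beta-1}{\lambda},
\end{equation}
and hence
$$E(q)=1+\kappa+\frac\beta\lambda,\qquad E(\ell^2)=\kappa+\frac{\beta+1}\lambda.$$
Multiplying back by $\lambda(1-\frac1M)$ gives
\begin{equation}\label{resl}
E(\hat\lambda)=\lambda+\frac{\lambda\kappa+\beta}{M}+O(M^{-2}),\quad VAR(\hat\lambda)=\frac{\lambda(\lambda\kappa+\beta+1)}{M}+O(M^{-2}).
\end{equation}

Inserting the values of $c,\kappa,\beta$ in (\ref{resp}) and (\ref{resl}), and noting that $\beta=\kappa-\frac1{p_1}-\frac1{p_2}$, we have proved the two theorems of Gadrich and Katriel, for all $\lambda>0$ and $p_1,p_2\in(0,1]$.

\begin{theorem}\label{exp}
As $M\to\infty$, we have $E(\hat p_i)=p_i+O(M^{-2})$ for $i=1,2$, and
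$$E(\hat\lambda)=\lambda+\left[(\lambda+1)\left(1+\frac1{p_1p_2}\right)-\frac1{p_1}-\frac1{p_2}\right]\frac1M+O(M^{-2}).$$
\end{theorem}

\begin{theorem}\label{variance}
As $M\to\infty$,
$$VAR(\hat p_i)=\frac{p_i^2}{p_1p_2}\left[1+p_1p_2+\frac{1-p_i}\lambda\right]\frac1M+O(M^{-2}),\qquad i=1,2,$$
$$VAR(\hat\lambda)=\lambda\left[\lambda\left(1+\frac1{p_1p_2}\right)+\left(\frac1{p_1}-1\right)\left(\frac1{p_2}-1\right)+1\right]\frac1M+O(M^{-2}).$$
\end{theorem}

Any other fixed value could be assigned to an undefined estimator, since (ii) would still hold. One may also condition on the estimator being defined. A denominator can vanish only when $|\bar\xi|>\delta$, which has probability at most $\delta^{-12}E(|\bar\xi|^{12})=O(M^{-6})$. Conditioning therefore divides the first two moments by $1-O(M^{-6})$, and leaves both theorems unchanged.

\section{Comparison with Capture-Recapture estimation}
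\label{comparison}

If joint detections are recorded, $\hat S$ can be replaced by $\bar Y$. This gives the Capture-Recapture estimators
$$\hat p_{1,CR}=\frac{\bar Y}{\bar R_2},\qquad \hat p_{2,CR}=\frac{\bar Y}{\bar R_1},\qquad \hat\lambda_{CR}=\frac{\bar R_1\bar R_2}{\bar Y},$$
again taken to be $0$ when undefined. To analyze them, delete the noise: let $w=Y/c-1$, so that (\ref{cov}) holds with $0$ in place of $\kappa$. Then
$$\frac{\hat p_{1,CR}}{p_1}=\frac{1+\bar w}{1+\bar u_2},\qquad \frac{\hat\lambda_{CR}}{\lambda}=\frac{(1+\bar u_1)(1+\bar u_2)}{1+\bar w},$$
and Lemma \ref{delta} applies because $M\bar R_2$ and $M\bar Y$ are integers. The linear terms are those of Section \ref{analysis}. The quadratic term of the second function is $u_1u_2-w\ell$, with mean $\beta/\lambda$ by (\ref{wl}). This proves the asymptotic formulas in Theorems 5 and 6 of \cite{gk}.

\begin{theorem}
As $M\to\infty$,
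$$E(\hat\lambda_{CR})=\lambda+\frac\beta M+O(M^{-2}),\qquad VAR(\hat\lambda_{CR})=\frac{\lambda(\beta+1)}M+O(M^{-2}),$$
$$VAR(\hat p_{i,CR})=\frac{p_i^2(1-p_i)}{\lambda p_1p_2}\cdot\frac1M+O(M^{-2}),\qquad i=1,2.$$
\end{theorem}

Comparing with (\ref{resp}) and (\ref{resl}), we see that a single number accounts for the difference between the two methods. To first order, the noise adds $\kappa/M$ to the variance of each of $\hat\lambda/\lambda$, $\hat p_1/p_1$, $\hat p_2/p_2$, and also to the mean of $\hat\lambda/\lambda$.

There is also an exact relation between the methods. It is the bivariate form of the familiar fact that the variance of a Poisson sample has conditional expectation equal to the sample mean, given that mean. Given $\bar X_1,\bar X_2,\bar Y$, the counts are distributed as if each detected defect were placed on one of the $M$ items, independently and uniformly. Moreover
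$$(M-1)\hat S=\sum_{d,d'}\left(\mathbf 1\{d\text{ and }d'\text{ lie on the same item}\}-\frac1M\right),$$
where $d$ runs over the defects found by inspector 1, and $d'$ over those found by inspector 2. The terms with $d\neq d'$ have conditional mean $0$, and each of the $M\bar Y$ terms with $d=d'$ equals $1-\frac1M$. The conditional mean of $\hat S$ is therefore $\bar Y$, and that of $\hat p_1$ is $\hat p_{1,CR}$. Finally, given $M\bar R_2=n\geq1$, the variable $M\bar Y$ is $Binomial(n,p_1)$, so $\hat p_{1,CR}$ has mean $p_1$. We obtain the following statement, whose Capture-Recapture part is in Theorem 5 of \cite{gk}.

\begin{theorem}
For every $M\geq2$ we have $E(\hat S\mid\bar X_1,\bar X_2,\bar Y)=\bar Y$ and
$$E(\hat p_1\mid\bar R_2>0)=E(\hat p_{1,CR}\mid\bar R_2>0)=p_1.$$
The same holds with the inspectors exchanged.
\end{theorem}

\end{document}
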